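# CONTEXTUAL STOCHASTIC OPTIMIZATION UNDER CONFOUNDING EFFECT WITHOUT OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Historical prices are often set by a fixed rule, using information that survives only through noisy proxies. Such data have neither unconfoundedness nor overlap, and conditioning on estimated confounders can leave a constant regret. We show that good decisions can still be learned when the price effect is additive. With $n$ records, $b$ proxies of unknown law and an $\alpha$-smooth baseline demand, our framework has regret $\tilde{\mathcal O}(n^{-\alpha/(2\alpha+1)}+b^{-\alpha/2})$ in latent dimension up to $2\alpha+1$. This holds for every logging policy that uses each price with non-negligible frequency, and the rate is minimax optimal. The framework also adapts to the logging policy, whose noise sensitivity takes the place of overlap. Finally, we show that overlap can hurt. With one confounder and one Gaussian proxy, overlapping policies permit only logarithmic rates in the worst case, while a deterministic $K$-step rule has minimax regret $K^{1-\alpha}+K^2/\sqrt n$ up to logarithms.

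## 1 INTRODUCTION

Retailers, lenders and platforms increasingly choose prices by solving optimization problems built from their own records (Bertsimas & Kallus, 2020). Whoever set the recorded prices usually knew things about demand that the present decision-maker (DM) cannot see. A recent paper (Anonymous, n.d.), which we call the PMFI paper after its model, estimates these confounders from a matrix of noisy proxies. It then applies weighted sample average approximation (wSAA) to records with similar estimated confounders and similar decisions.

This approach needs *overlap*: every decision must have been tried near every value of the confounders. Rule-based pricing has none. In the PMFI paper's own synthetic experiment, the price is a deterministic eight-step function of the confounders. We call such a rule a *ladder*. Proxy noise conceals the difficulty, because every price has positive probability given the proxies. We ask whether good decisions can be learned from such data, and how many records and proxies this takes.

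In the causal effect literature, Kallus et al. (2018) adjust for matrix-completed confounders in a linear outcome model. The nonparametric methods of Feng (2026) and Deaner et al. (2026) assume latent overlap. With observed confounders, a known threshold gives the regression discontinuity rate $n^{-\alpha/(2\alpha+1)}$ (Porter, 2003). In that observed setting, Narita & Yata (2021) treat known algorithms with regular decision boundaries, and Armstrong & Kolesár (2021) give optimal inference conditional on the design. For a mismeasured scalar running variable, Davezies & Le Barbanchon (2017) and Pei & Shen (2017) study identification and estimation. Eckles et al. (2025) consider the different case in which assignment follows the noisy measurement. To our knowledge, no minimax theory covers latent confounders together with an unknown, unrestricted logging policy.

Several of our tools come from earlier work: inner products with reference rows (Zhang et al., 2017), splitting the proxy columns (Feng, 2026), products of independent measurements (Hausman et al., 1991), boosting (Bühlmann & Yu, 2003), residual-based SAA (e.g., Sun & Yu, 2026), and moment-matching lower bounds (Lepski et al., 1999). Using the decision as a measurement of the confounder follows Olley & Pakes (1996) and Deaner (2022). Our contributions are as follows:

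- We give a framework that needs no overlap and no model of the logging policy or the proxies (Theorem 2). An isoperimetric inequality shows that every policy using several prices creates enough comparable records.
- We prove that its sampling term is optimal for each individual logging policy, and that its proxy term is optimal up to logarithms (Theorem 3).
- We determine the minimax regret for a single proxy and a fine ladder (Theorem 4). It can be polynomially small, although under overlap no polynomial rate is possible.

## 2 CONTEXTUAL OPTIMIZATION MODEL AND LACK OF OVERLAP

### 2.1 MODEL AND REGRET

A decision $\boldsymbol q=(q,o)$ consists of a price level $q\in[K]$, which affects the uncertainty $y$, and a component $o$, such as an order quantity, which does not. The utility $\pi(\boldsymbol q;y)$ is $C_0$-Lipschitz in $y$. The DM sees $n$ i.i.d. records $(z_i,q_i,y_i)$, where $z_i\in\mathbb R^b$ holds the proxies and $y_i=y_i(q_i)$. The confounders $x_i\in[0,1]^m$ are hidden. The *logging policy* $e_q(x)=\mathbb P(q\mid x)$ is unknown and is only assumed measurable.

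Fix $\alpha\ge1$ and let $k=\lceil\alpha\rceil-1$. The Hölder norm $\|\cdot\|_\alpha$ bounds the derivatives up to order $k$ and the $(\alpha-k)$-Hölder seminorm of those of order $k$. On $\mathbb R^m$, $|\cdot|$ is the maximum norm.

**Assumption 1 (Additive Response)** *We have $y(q)=\tau_q+\xi$ with $|\tau_q|\le C_0$. Given $x$, the variable $\xi$, the historical level and the $b$ proxies are mutually independent. The function $g(x)=\mathbb E[\xi\mid x]$ satisfies $\|g\|_\alpha\le C_0$, and $\mathbb E[e^{|\xi-g(x)|/C_0}\mid x]\le2$.*

**Assumption 2 (Confounders)** *The density of $x$ on $[0,1]^m$ lies between $1/C_0$ and $C_0$.*

Apart from truncation at zero, demand in the PMFI paper's synthetic experiment is additive in this sense. Some link between the levels is unavoidable: under a ladder, the data say nothing about $y(q)$ far from the region where $q$ was used.

Let $\Pi$ be a class of rules $\phi:z\mapsto\boldsymbol q$, with values $V(\phi)=\mathbb E\,\pi(\phi(z);y(\phi(z)))$. The regret of $\hat\phi$ is $\mathcal R=\sup_\Pi V-V(\hat\phi)$. Even if all counterfactual outcomes were observed, SAA would face the uniform error

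$$\mathcal U_n=\mathbb E\sup_{\phi\in\Pi}\Big|\frac1n\sum_i\pi\big(\phi(z_i);y_i(\phi(z_i))\big)-V(\phi)\Big|,$$

which is $\mathcal O(n^{-1/2})$ for the usual parametric classes. Constants, including those in $\lesssim$, depend on $m,\alpha,C_0$ and $K$, except where we state that they are free of $K$.

### 2.2 UTILITY GAP CAUSED BY LACK OF OVERLAP

As $n\to\infty$, wSAA targets the rule $\arg\max_q\mathbb E[\pi\mid z,q]$. More proxies do not repair this rule.

**Theorem 1 (Regret of Conditioning on Proxies)** *Let $x$ be uniform on $[0,1]$, and let $\xi$ and the proxies be independent $\mathcal N(x,1)$ variables given $x$. Let $q=1+\mathbb 1[x>1/2]$, $\tau_2-\tau_1=-1/4$ and $\pi=y$. As $b\to\infty$, the regret of $\arg\max_q\mathbb E[y\mid z,q]$ against the best constant rule tends to $1/8$.*

The mean of the proxies is sufficient for $x$ here, so conditioning on this ideal estimate of the confounder gives the same rule.

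### 2.3 NOISE SENSITIVITY OF THE LOGGING POLICY

For $A\subset[K]$, write $e_A=\sum_{q\in A}e_q$. Borrowing a term from Benjamini et al. (1999), we make the following definition.

**Definition 1** *The noise sensitivity of $e$ at scale $h$, and the associated rate, are*

$$\mathrm{NS}(h)=\min_{\emptyset\ne A\subsetneq[K]}h^{-m}\!\!\iint_{|x-x'|\le h}\!\!e_A(x)\,(1-e_A(x'))\,dx\,dx',\qquad \rho_n(e)=\inf_{0<h\le1}\Big\{h^\alpha+\frac1{\sqrt{n\,\mathrm{NS}(h)}}\Big\}.$$

Thus $\mathrm{NS}(h)$ measures how often nearby records receive different prices. Under overlap $\mathrm{NS}(h)\asymp1$, and for a ladder $\mathrm{NS}(h)\asymp h$.

## 3 RESIDUAL-BASED DECISION-MAKING FRAMEWORK

### 3.1 STRUCTURE OF THE PROXIES

**Assumption 3 (Proxies)** *The proxies lie in $[-1,1]$. Their unknown conditional means $\mu_j(x)$ satisfy $\|\mu_j\|_{\alpha\vee2}\le C_0$ and*

$$\frac1b\sum_{j}(\mu_j(x)-\mu_j(x'))^2\ge|x-x'|^2/C_0 .$$

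This covers the *exponential-family model* of the PMFI paper under standard regularity. There, proxy $j$ has natural parameter $V_j^\top x$. We take the unknown loadings bounded, with $b^{-1}\sum_jV_jV_j^\top\succeq cI$. We allow finitely many families, with parameters in compact subsets of the interiors of their domains. Entries are observed independently with probability at least $c$. To obtain Assumption 3, apply $\tanh$ to observed entries and set missing ones to zero. The mean of $\tanh z$ is smooth in the natural parameter, with derivative $\operatorname{Cov}(\tanh z,z)>0$.

### 3.2 THE TWO-STEP DECISION MAKING

We fit demand locally on the records that received the most common local price, and read price effects from the residuals of the other records. The procedure uses constants $R,\eta,C_2,h_0,C_1$, fixed in that order in the proofs. Its finest scale is

$$h_n=C_1\max\big\{\log n/\sqrt b,\ (\log n/n)^{1/m}\big\}.$$

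***Step 1. Estimating the price effects.*** Set aside $L=\lceil C\log n\rceil$ reference records. Split the columns at random into $1+k^2\lceil C_2\log n\rceil$ equal blocks, discarding any remainder. For a block $B$ and a remaining record $i$, put

$$\hat x_i^B=\Big(\frac1{|B|}\sum_{j\in B}z_{lj}z_{ij}\Big)_{l\le L}.$$

We give $\mathbb R^L$ the norm $\|u\|^2=L^{-1}\sum_l u_l^2$, and its tensor powers the induced norms. Reserve one block $B_0$ and write $\hat x_i=\hat x_i^{B_0}$. For each dyadic $h\in[h_n,h_0]$, do the following.

(a) *Cells.* Choose a maximal $h$-separated subset of the $\hat x_i$ as centers. The cell of center $c$ is $\{i:\|\hat x_i-\hat x_c\|\le Rh\}$. Cells may overlap. The *modal records* of a cell are those with its most frequent level.

(b) *Residuals.* In each cell, let $r_i$ be $y_i$ minus the mean outcome of the modal records. For each stage $d=1,\dots,k$, run $J=\lceil C_2\log(1/h)\rceil$ rounds. A round takes $d$ blocks $B_1,\dots,B_d$ not used in earlier rounds and forms

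$$\Phi_i=\Big(\bigotimes_{a=1}^{d'}\frac{\hat x_i^{B_a}-\hat x_c}{h}\Big)_{d'=0,\dots,d}.$$

Let $\Phi_i^0$ be the same vector with every $B_a$ replaced by $B_0$. All residuals in the cell are then updated:

$$\theta=\eta\operatorname*{avg}_{i\text{ modal}}\Phi^0_i\,r_i,\qquad r_i\leftarrow r_i-\langle\Phi_i,\theta\rangle. \tag{1}$$

(c) *Pooling.* For $q\ne q'$, collect the residuals of level-$q$ records in cells with modal level $q'$. Let $N_{qq'}$ be their number and $D_{qq'}$ their average. View each $D_{qq'}$ as an edge with count $N_{qq'}$. Choose a spanning tree of $[K]$ whose smallest count $N(h)$ is as large as possible.

Select the $h$ minimizing $h^{2\alpha}+1/N(h)$. Set $\hat\tau_1=0$, solve $\hat\tau_q-\hat\tau_{q'}=D_{qq'}$ along the tree, and clip to $[-2C_0,2C_0]$. If no scale has $N(h)>0$, set $\hat\tau=0$.

***Step 2. Decision-making with imputed outcomes.*** Put $\hat y_i(q)=y_i-\hat\tau_{q_i}+\hat\tau_q$, and let $\hat\phi$ maximize $\sum_i\pi(\phi(z_i);\hat y_i(\phi(z_i)))$ over $\Pi$.

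Let $\mathrm{Err}=\max_{q,q'}|(\hat\tau_q-\hat\tau_{q'})-(\tau_q-\tau_{q'})|$. Since $|\hat y_i(q)-y_i(q)|\le\mathrm{Err}$ for all $i$ and $q$,

$$\mathbb E\,\mathcal R\le2\,\mathcal U_n+2C_0\,\mathbb E\,\mathrm{Err}. \tag{2}$$

## 4 THEORETICAL GUARANTEE

**Theorem 2 (Regret Bound for Every Logging Policy)** *Under Assumptions 1–3,*

$$\mathbb E\,\mathrm{Err}\lesssim\rho_n(e)+\Big(\frac{\log n}{\sqrt b}\Big)^{\alpha}+\Big(\frac{\log n}{n}\Big)^{\alpha/m},$$

*and $\mathbb E\,\mathcal R$ obeys the same bound with $\mathcal U_n$ added. If every level has marginal probability at least $1/C_0$, then $\rho_n(e)\lesssim n^{-\alpha/(2\alpha+1)}$.*

Theorem 2 places no condition on the regions in which the prices were used. A policy that uses two prices must switch between them somewhere, and a flat boundary is, up to constants, the least informative way to switch. The procedure exploits any additional variation automatically: if $\mathrm{NS}(h)\asymp h^\vartheta$, then $\rho_n(e)\asymp n^{-\alpha/(2\alpha+\vartheta)}$.

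For the lower bounds, we take $\pi=y$, let $\Pi$ contain the constant rules, and take $C_0$ sufficiently large. The bounds apply to every method, in the worst case over responses satisfying Assumption 1.

**Theorem 3 (Lower Bounds)** *(i) For every logging policy $e$ and every density in Assumption 2, the expected regret is $\gtrsim\min\{1,\rho_n(e)\}$, even if $e$ is known and $x$ is observed.*

*(ii) Let $x$ be uniform and let the level be $\lceil Kx^{(1)}\rceil$, where $x^{(1)}$ is the first coordinate and $2\le K\le n$. In every exponential-family model, even a known one, the expected regret is*

$$\gtrsim K\min\{1/K,\ b^{-1/2}\}^{\alpha}\,(\log n)^{-C},$$

*with constants free of $K$ and $b$.*

Part (i) shows that $\rho_n(e)$ is the right rate policy by policy. Combining the two theorems gives the minimax rate.

**Corollary 1 (Minimax Regret without Overlap)** *Suppose Assumptions 1–3 hold, every level has probability at least $1/C_0$, $b\ge m$ and $\mathcal U_n\lesssim n^{-1/2}$. If $m\le2\alpha+1$ or $b\le n^{2/m}$, the minimax regret over all logging policies is, up to logarithmic factors,*

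$$n^{-\alpha/(2\alpha+1)}+b^{-\alpha/2}.$$

The PMFI paper measures regret against a full-information DM who sees $x$. Our framework has a guarantee for this benchmark in every dimension.

**Corollary 2 (Regret against Full Information)** *Suppose Assumptions 1–3 hold and every level has probability at least $1/C_0$. Suppose also that there are at most $C_0$ decisions, $|\pi|\le C_0$, and each map $x\mapsto\mathbb E[\pi(\boldsymbol q;y(q))\mid x]$ is $C_0$-Lipschitz. Compute $\hat x$ from the current proxies and put $h=h_n\vee n^{-1/(m+2)}$. Maximizing the average of $\pi(\boldsymbol q;\hat y_i(q))$ over $\{i:\|\hat x_i-\hat x\|\le h\}$ has expected full-information regret $\lesssim n^{-1/(m+2)}+\log n/\sqrt b$.*

We now turn to the one-to-one case $b=m=1$, where the proxy never locates the confounder. Call a logging policy *tight* if there are unknown points $t_1<\dots<t_K$ such that:

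- consecutive gaps lie in $[1/(C_0K),C_0/K]$;
- each level has probability at least $1/(C_0K)$;
- level $q$ is used only when $|x-t_q|\le C_0/K$.

Ladders with comparable step widths are tight, and they remain so if the price is jittered by a few steps.

**Theorem 4 (One Proxy: Overlap Can Hurt)** *Suppose Assumptions 1 and 2 hold with $m=1$ and an integer $\alpha\ge2$. Let $z\sim\mathcal N(x,1)$, $K\ge2$ and $\mathcal U_n\lesssim n^{-1/2}$. With constants free of $K$:*

*(i) Over tight logging policies, the minimax regret is $\min\{1,\ K^{1-\alpha}+K^2/\sqrt n\}$ up to powers of $\log n$.*

*(ii) Over logging policies with $e_q(x)\ge1/(4K)$ for all $q$ and $x$, it is $\gtrsim(\log n)^{-C}$.*

Part (ii) is the logarithmic barrier familiar from Gaussian errors in variables (Fan & Truong, 1993). Part (i) escapes it. At $K\asymp n^{1/(2\alpha+2)}$ the regret is $\tilde{\mathcal O}(n^{-(\alpha-1)/(2\alpha+2)})$, which approaches the parametric rate as $\alpha$ grows. Under a tight policy the price itself locates the confounder. The proxy is then needed only for the slope of $g$ within each level, and finitely many moments suffice for that.

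## 5 CONCLUSION

Under an additive response, contextual optimization with latent confounders does not require overlap. The sampling error is governed by the noise sensitivity of the logging policy, and a nearly deterministic policy can be much more useful than a randomized one. We have not closed the logarithmic gaps, or the regime in which both $m>2\alpha+1$ and $b>n^{2/m}$. Our procedures use $\alpha$, $m$ and $C_0$, and Theorem 4 is limited to a scalar confounder.

## REFERENCES

Anonymous (n.d.). A proxy matrix-based framework for contextual stochastic optimization under confounding effect. Manuscript.

Armstrong, T. & Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*.

Benjamini, I., Kalai, G. & Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*.

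Bertsimas, D. & Kallus, N. (2020). From predictive to prescriptive analytics. *Management Science*.

Boucheron, S., Bousquet, O. & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*

Bühlmann, P. & Yu, B. (2003). Boosting with the $L_2$ loss. *JASA*.

Davezies, L. & Le Barbanchon, T. (2017). Regression discontinuity design with continuous measurement error in the running variable. *J. Econometrics*.

Deaner, B. (2022). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Deaner, B., Hsiang, C.-W. & Zeleneev, A. (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Eckles, D., Ignatiadis, N., Wager, S. & Wu, H. (2025). Noise-induced randomization in regression discontinuity designs. *Biometrika*.

Fan, J. & Truong, Y. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*

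Feng, Y. (2026). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Hausman, J., Newey, W., Ichimura, H. & Powell, J. (1991). Identification and estimation of polynomial errors-in-variables models. *J. Econometrics*.

Kallus, N., Mao, X. & Udell, M. (2018). Causal inference with noisy and missing covariates via matrix factorization. *NeurIPS*.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.

Narita, Y. & Yata, K. (2021). Algorithm is experiment. arXiv:2104.12909.

Olley, G. S. & Pakes, A. (1996). The dynamics of productivity in the telecommunications equipment industry. *Econometrica*.

Pei, Z. & Shen, Y. (2017). The devil is in the tails. *Advances in Econometrics*.

Porter, J. (2003). Estimation in the regression discontinuity model. Manuscript.

Sun, H. & Yu, X. (2026). Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

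Zhang, Y., Levina, E. & Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*.

# APPENDIX

# A PROOFS

## A.1 PROOF OF SECTION 2

*Proof of Theorem 1.* Given $(z,q)$, the density of $x$ is proportional to $e^{-b(x-\bar z)^2/2}$ on the half of $[0,1]$ indicated by $q$. As $b\to\infty$, $\bar z$ tends to the current confounder $x_0$, and this density concentrates at the point of that half nearest to $x_0$. Hence

$$\mathbb E[y\mid z,2]-\mathbb E[y\mid z,1]\to-\tfrac14+|x_0-\tfrac12|.$$

The rule therefore picks level 2 with probability tending to $1/2$, and loses $1/4$ when it does. $\square$

## A.2 PROOF OF THE UPPER BOUNDS IN SECTION 4

*Proof of Theorem 2.* As $\mathrm{Err}$ is bounded, we may assume that $n$ is large and $2h_n\le h_0$. We need four lemmas.

**Lemma 1** *(i) $\mathrm{NS}(h)\lesssim\mathrm{NS}(h')$ for $h\le h'\le1$. (ii) $\mathrm{NS}(h)\gtrsim h\min_q\mathbb P(q)$.*

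*Proof of Lemma 1.* Fix $A$ and let $\mathsf d(x,x')=e_A(x)(1-e_A(x'))+e_A(x')(1-e_A(x))$. This is the probability that two independent bits differ, so it obeys the triangle inequality. The integral in Definition 1 is half the corresponding integral of $\mathsf d$.

(i) The case $h>h'/2$ is immediate. Otherwise, average $\mathsf d(x,x')\le\mathsf d(x,x'')+\mathsf d(x'',x')$ over the points $x''$ of the cube within $h'/2$ of $x$. They have volume $\gtrsim h'^m$ and lie within $h'$ of both $x$ and $x'$. Integrating over $|x-x'|\le h$ gives the claim.

(ii) We use the standard canonical-path argument. Divide the cube into $\nu^m$ equal cubes, where $\nu=\lceil2/h\rceil$. Let $\bar{\mathsf d}(t,t')$ be the average of $\mathsf d$ over cubes $t,t'$. Join each pair of cubes by the path that corrects one coordinate at a time. Each adjacent pair lies on $\lesssim\nu^{m+1}$ paths, so

$$\mathbb P(q\in A)\,\mathbb P(q\notin A)\lesssim\nu^{-2m}\sum_{t,t'}\bar{\mathsf d}(t,t')\lesssim\nu^{1-m}\!\!\sum_{t,t'\text{ equal or adjacent}}\!\!\bar{\mathsf d}(t,t')\lesssim h^{-1-m}\!\!\iint_{|x-x'|\le h}\!\!\mathsf d .\qquad\square$$

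Part (ii) gives the last claim of the theorem. Next, define maps into $\mathbb R^L$ by

$$\Psi_l(x)=\frac1b\sum_j\mu_j(x_l)\mu_j(x),\qquad\psi^B_l(x)=\frac1{|B|}\sum_{j\in B}z_{lj}\,\mu_j(x).$$

Both have bounded Hölder norm of order $\alpha\vee2$, and $\psi^B(x_i)$ is the conditional mean of $\hat x_i^B$.

**Lemma 2** *Fix $\varepsilon>0$. If $C_1$ is large, the following hold with probability $1-\mathcal O(1/n)$. (i) $\|\Psi(x)-\Psi(x')\|\asymp|x-x'|$. (ii) For all $B$, $x$ and $i$, each of $\|\psi^B(x)-\Psi(x)\|$, $\|\nabla\psi^B(x)-\nabla\Psi(x)\|$ and $\|\hat x_i-\Psi(x_i)\|$ is at most $\varepsilon h_n$.*

*Proof of Lemma 2.* (i) The upper bound is clear. For the lower bound, put

$$F(t)=\frac{1}{b\,|x-x'|}\sum_j\mu_j(t)\,(\mu_j(x)-\mu_j(x')).$$

Assumption 3 gives $F(x)-F(x')\ge|x-x'|/C_0$, so $|\nabla F|\gtrsim1$ somewhere. The gradient is bounded and Lipschitz, so $|F|\gtrsim1$ throughout some cube of a fixed grid. By Chernoff's bound, every cube of that grid contains $\gtrsim L$ reference points. Finally, $\|\Psi(x)-\Psi(x')\|^2=|x-x'|^2L^{-1}\sum_lF(x_l)^2$.

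(ii) Apply Hoeffding's inequality to the proxies, and its version for sampling without replacement to the blocks. Take a union bound over records, blocks and a $1/n$-net of the cube. All three errors are $\lesssim\sqrt{\log n/|B|}+1/n\lesssim h_n/C_1$. $\square$

Within the cell of center $c$, write $v=(x-x_c)/h$.

**Lemma 3** *With probability $1-\mathcal O(1/n)$, the following hold at all scales used. (i) Each cell has $\asymp nh^m$ records, all with $|v_i|\lesssim1$, and meets $\mathcal O(1)$ other cells. (ii) Over the modal records of each cell, the averaged Gram matrix of the monomials in $v$ of degree at most $k$ has eigenvalues $\asymp1$.*

*In addition, for each scale $h$, we have $N(h)\gtrsim n\,\mathrm{NS}(h)$ except with probability $\mathcal O(1/n+e^{-cn\mathrm{NS}(h)})$.*

*Proof of Lemma 3.* Consider the sets $\{x\in I:|P(x)|\le t\}$, where $I$ is a box and $P$ is a polynomial of degree at most $k$. They form a VC class. By the relative VC inequality (Boucheron et al., 2005, Theorem 5.1), with probability $1-\mathcal O(1/n)$ every such set $E$ contains between $n\mathbb P(E)/2-C\log n$ and $2n\mathbb P(E)+C\log n$ records. Note that $nh^m\ge C_1^m\log n$.

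By Lemma 2, each cell is sandwiched between two boxes of radius $\asymp h$ around $x_c$, and the points $x_c$ are $\gtrsim h$ apart. This proves (i).

By compactness, the volume of $\{|v|\le C:|P(v)|\le t\}$ tends to zero with $t$, uniformly over $P$ with unit coefficient norm. The modal records make up at least a fraction $1/K$ of the cell. So for a small constant $t$ and large $C_1$, at least half of them have $|P(v_i)|>t$. This proves (ii).

For the last claim, fix $A$. Let $I_t=[0,1]^m\cap(t+[-2h,2h]^m)$ for $t\in h\mathbb Z^m\cap[0,1]^m$. If $R$ is large, all records of $I_t$ belong to one cell $c(t)$, and each cell serves $\mathcal O(1)$ boxes.

Let $a_t\le a'_t$ be the probabilities of $\{x\in I_t,q\in A\}$ and $\{x\in I_t,q\notin A\}$, in increasing order. Any two points within distance $h$ share a box, so

$$\sum_ta_t\gtrsim h^{-m}\sum_ta_ta'_t\gtrsim\mathrm{NS}(h).$$

By Chernoff's bound, the likelier event holds for $\gtrsim nh^m$ records in every box. The other holds for some number $n_t\lesssim nh^m$. Whichever side of $A$ contains the modal level of $c(t)$, that cell therefore has $\gtrsim n_t$ records on the other side.

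It follows that some pair $(q,q')$ separated by $A$ has $N_{qq'}\gtrsim\sum_tn_t$. The right side is a sum of bounded nonnegative i.i.d. terms with total mean $\gtrsim n\,\mathrm{NS}(h)$, so Chernoff's bound applies again. If every cut $A$ is crossed by an edge of count at least $N$, such edges contain a spanning tree. $\square$

Now condition on all $x_i$ and $q_i$, the reference records, the partition of the columns, and the columns in $B_0$. Call this information $\mathcal G$. It determines the cells, the counts and the selected scale.

**Lemma 4** *Given $\mathcal G$, on the events of Lemmas 2 and 3(i)–(ii), the final residuals of a cell with modal level $q_*$ satisfy*

$$|\mathbb E\,r_i-(\tau_{q_i}-\tau_{q_*})|\lesssim h^\alpha,\qquad\operatorname{Cov}(r)\preceq CI.$$

*Proof of Lemma 4.* Let $v$ range over the bounded convex set $\{|v|\le C:x_c+hv\in[0,1]^m\}$. For an integer $j\le k$, let $[F]_j$ be the supremum of the $j$th derivatives of $F(v)$. Let $[F]_\alpha$ be the Hölder seminorm of the $k$th derivatives. In stage $d$, put $d^+=\min\{d+1,\alpha\}$ and $\kappa=h^{d^+-d}$, and let $p(v)$ list the monomials of degree at most $d$.

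*The features.* The blocks of a round are conditionally independent. Hence $\mathbb E\Phi_i=\bar\Phi(v_i)$, where $\bar\Phi$ consists of tensor products of the functions $(\psi^{B_a}(x_c+hv)-\hat x_c)/h$. A product of $d'\le d$ factors is $h^{-d'}$ times a function of $x$ with bounded Hölder norm. Therefore

$$[\bar\Phi]_j\lesssim h^{j-d}\qquad\text{for }j\in\{d+1,\dots,k\}\cup\{\alpha\}. \tag{3}$$

Let $W=\nabla\Psi(x_c)$, and define $M$ by $Mp(v)=((Wv)^{\otimes d'})_{d'\le d}$. By Lemma 2(i), the singular values of $W$, and thus of $M$, are $\asymp1$. Put $\varepsilon'=\varepsilon+h_0$. By Lemma 2(ii), $\Phi_i^0=Mp(v_i)+\mathcal O(\varepsilon')$, and the degree-$d$ Taylor polynomial of $\bar\Phi$ at $0$ is $(M+\mathcal O(\varepsilon'))p(v)$.

*One stage.* Call (1), with $\Phi_i$ replaced by $\bar\Phi(v_i)$, a *mean update*. Apply at most $J$ mean updates of stage $d$ to a vector of the form $w_i+F(v_i)$. The result has the same form, with $w$ unchanged.

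Let $\omega$ be the root mean square of $w$ over the modal records, and let $G$ be their averaged Gram matrix of $p$. After $t$ updates, let $\beta_t$ be the degree-$d$ Taylor coefficients of $F$ and let $\gamma_t=[F]_{d^+}$. Put $\gamma=\max_t\gamma_t$. Taylor's theorem and (3) give

$$\beta_t=\big(I-\eta M^\top MG+\mathcal O(\varepsilon')\big)\beta_{t-1}+\mathcal O(\omega+\gamma),$$

$$\|\theta_t\|\lesssim|\beta_{t-1}|+\omega+\gamma,\qquad\gamma\le\gamma_0+C\kappa\sum_t\|\theta_t\|.$$

The symmetric matrix $G^{1/2}M^\top MG^{1/2}$ has eigenvalues $\asymp1$. For small $\eta$, and then small $\varepsilon'$, the first recursion therefore contracts by a factor $1-c$ in the norm $\|G^{1/2}\cdot\|_2$. This gives $\sum_t\|\theta_t\|\lesssim|\beta_0|+J(\omega+\gamma)$.

Choose $C_2$ so that $(1-c)^J\le h$, and $h_0$ so that $\kappa J$ is small. We can then solve for $\gamma$. With $\Xi=\omega+\gamma_0+\kappa|\beta_0|$,

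$$\gamma\lesssim\Xi,\qquad|\beta_t|\lesssim(1-c)^t|\beta_0|+\Xi,\qquad\sum_t\|\theta_t\|\lesssim|\beta_0|+J\,\Xi. \tag{4}$$

*The mean.* Each round uses fresh blocks, so $\mathbb Er$ evolves by mean updates. Initially $w_i=\tau_{q_i}-\tau_{q_*}$, so $\omega=0$, and $F(v)$ is $g(x_c+hv)$ minus its modal average.

We claim that at the start of stage $d$, $|\beta_0|\lesssim h^d$ and $[F]_j\lesssim h^j$ for all orders $j>d$. This holds for $d=1$. If it holds for $d$, then $\Xi\lesssim h^{d^+}$, and (4) gives $|\beta_J|\lesssim h^{d^+}$ and $\sum_t\|\theta_t\|\lesssim h^d$. By (3), the bounds $[F]_j\lesssim h^j$ for $j>d$ persist. This proves the claim for $d+1$.

After stage $k$ we obtain $\sup|F|\lesssim h^\alpha$. If $k=0$, this holds from the start.

*The covariance.* Apply (4) with $F=0$ and arbitrary $w$, once for each stage. It shows that every product of consecutive mean updates has Euclidean operator norm $\mathcal O(1)$. The initial residuals have covariance $\preceq CI$.

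Each round applies a mean update and adds the martingale difference $-\langle\Phi_i-\bar\Phi(v_i),\theta\rangle$. Given the past, its coordinates are independent, with variance $\lesssim\|\theta\|^2/(|B|h^2)\lesssim\|\theta\|^2/\log n$.

Let $\Sigma_t$ be the operator norm of the covariance after $t$ rounds in total. The mean residuals stay bounded, so $\mathbb E\|\theta_{t+1}\|^2\lesssim1+\Sigma_t$. Hence

$$\Sigma_t\le C+\frac{C}{\log n}\sum_{t'<t}(1+\Sigma_{t'}).$$

There are $\mathcal O(\log n)$ rounds, so Grönwall's inequality gives $\Sigma_t\lesssim1$. $\square$

Given $\mathcal G$, disjoint cells are independent, and each cell meets $\mathcal O(1)$ others. By Lemma 4, $D_{qq'}$ estimates $\tau_q-\tau_{q'}$ with bias $\mathcal O(h^\alpha)$ and variance $\mathcal O(1/N_{qq'})$. On the events above,

$$\mathbb E[\mathrm{Err}^2\mid\mathcal G]\lesssim\min_h\{h^{2\alpha}+1/N(h)\}.$$

Since $\mathrm{Err}$ and $\mathrm{NS}$ are bounded, Lemma 3 now gives

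$$\mathbb E\,\mathrm{Err}^2\lesssim h^{2\alpha}+\frac1{n\,\mathrm{NS}(h)}\qquad\text{for every dyadic }h\in[h_n,h_0].$$

For an arbitrary $h\in(0,1]$, apply this at the smallest dyadic scale above $h\vee h_n$ and use Lemma 1(i). If that scale exceeds $h_0$, the bound is trivial. Thus $\mathbb E\,\mathrm{Err}\lesssim\rho_n(e)+h_n^\alpha$, and (2) completes the proof. $\square$

*Proof of Corollary 2.* We may assume $2h_n\le h_0$. Include the current record in Lemma 2. By the VC bound in Lemma 3, with probability $1-\mathcal O(1/n)$ the neighborhood contains $\gtrsim nh^m$ records, all within $\mathcal O(h)$ of $x$. The $\xi_i$ are independent given all confounders and proxies. Uniformly over decisions, the objective therefore has expected error $\lesssim h+(nh^m)^{-1/2}+\mathbb E\,\mathrm{Err}$. This is $\mathcal O(h)$ by Theorem 2, since $\alpha\ge1$ and $h\ge n^{-1/3}$. $\square$

*Proof of the upper bound in Theorem 4(i).* We replace Step 1 by a different estimator. Here $k=\alpha-1$. Let $\Lambda$ be a large power of $\log n$, let $C_3$ be a large constant, and put

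$$H=\max\{C_3/K,\ (\Lambda K^2/\sqrt n)^{1/k}\}.$$

By (2), it suffices to show $\mathbb E\,\mathrm{Err}\lesssim H^k$. We may assume $H$ is small, so $K\le n^{1/4}$.

Condition on the levels $q_i$. With probability $1-\mathcal O(1/n)$, each level has $\asymp n/K$ records. Given level $q$, the variable $x$ has density $\lesssim K$ on an interval of length $\lesssim1/K$. Hence $\operatorname{Var}(x\mid q)\asymp K^{-2}$.

*The estimator.* Cover $[K]$ by runs of $\asymp HK$ consecutive levels, with adjacent runs sharing an end level. The confounders of a run lie in an interval $I\subset[0,1]$ of length $\asymp H$. In each run, choose $k$ groups of $\asymp HK$ interior levels whose confounders lie in intervals $\gtrsim H$ apart. Split the records of each level into disjoint pairs.

For a polynomial $P$, let $\widetilde P$ be the polynomial with $\mathbb E[\widetilde P(z)\mid x]=P(x)$. It is obtained by replacing monomials with Hermite polynomials. For group $a$, average over its pairs $(i,i')$ to define

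$$\hat c_a=\tfrac{K^2}2\operatorname{avg}\,(y_i-y_{i'})(z_i-z_{i'}),$$

$$\hat\Gamma_a(P)=\tfrac{K^2}2\operatorname{avg}\big[\widetilde{xP}(z_i)+\widetilde{xP}(z_{i'})-\widetilde P(z_i)z_{i'}-\widetilde P(z_{i'})z_i\big].$$

The map $\hat\Gamma$ vanishes on constants. Solve $\hat\Gamma(\hat P)=\hat c$ for a polynomial $\hat P$ of degree at most $k$, modulo constants. Within the run, estimate differences of $\tau$ by differences of the level averages of $y_i-\widetilde{\hat P}(z_i)$. Chain the runs together, starting from $\hat\tau_1=0$, and clip. If a system is singular, set $\hat\tau=0$.

*Invertibility.* Let $\Gamma_a(F)$ be the average of $K^2\operatorname{Cov}(F(x),x\mid q)$ over the pairs of group $a$. Then $\mathbb E\hat\Gamma=\Gamma$ and $\mathbb E\hat c=\Gamma(g)$. We have

$$\operatorname{Cov}(F(x),x\mid q)=\int F'(t)\operatorname{Cov}(\mathbb 1[x>t],x\mid q)\,dt.$$

So $\Gamma_a$ integrates $F'$ against a nonnegative measure of mass $\asymp1$ on the interval of group $a$. By the mean value theorem, $\Gamma(P)$ lists, up to factors $\asymp1$, the values of $P'$ at $k$ points that are $\gtrsim H$ apart. Lagrange interpolation gives $|\Gamma(P)|\asymp\|P\|$, where $\|P\|=\sup_I|P'|$.

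*One run.* Fix $x_0\in I$. The nonconstant coefficients of $P$ in powers of $x-x_0$ are $\lesssim H^{1-k}\|P\|$. Let $P_g$ be the degree-$k$ Taylor polynomial of $g$ at $x_0$. Its coefficients are bounded, and $\|g-P_g\|\lesssim H^k$.

Each group has $\asymp nH$ independent pairs. For polynomials with bounded coefficients, the summands have stretched-exponential tails. Truncation and Hoeffding's inequality show that, with probability $1-\mathcal O(1/n)$, all the statistics deviate from their means by at most $\Lambda K^2/\sqrt{nH}\le H^{k-1/2}$. Hence $\|\hat\Gamma-\Gamma\|\lesssim H^{1/2}$, and

$$\hat c-\hat\Gamma(P_g)=\zeta+\mathcal O(H^k),$$

where $\zeta$ is centered, $\mathbb E|\zeta|^2\lesssim K^4/(nH)$, and $|\zeta|\lesssim H^{k-1/2}$ on this event. It follows that

$$\hat P-P_g=\Gamma^{-1}\zeta+\mathcal O(H^k)\qquad\text{in the norm }\|\cdot\|.$$

In particular, $\hat P$ has bounded coefficients. The error of any within-run difference is therefore

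$$\mathcal L(\zeta)+\mathcal O\big(H^{k+1}+\Lambda\sqrt{K/n}\big),$$

where $\mathcal L$ is a nonrandom linear functional of norm $\lesssim H$. The last term bounds the sampling error of the level averages.

*Chaining.* There are $\mathcal O(1/H)$ runs. The remainders add up to $\mathcal O(H^k+\Lambda K^{3/2}/\sqrt n)=\mathcal O(H^k)$. The terms $\mathcal L(\zeta)$ of complete runs are independent and centered, with total variance $\lesssim K^4/n$. By Doob's inequality, their largest partial sum has expectation $\lesssim K^2/\sqrt n\le H^k$. A final incomplete run adds $\mathcal O(H^k)$. $\square$

## A.3 PROOF OF THE LOWER BOUNDS IN SECTION 4

The first lemma hides a price effect inside the baseline demand.

**Lemma 5** *Let $s$ map $[K]$ onto $\{0,\dots,T\}$. Let $u_1,\dots,u_T$ be functions such that, almost surely, $u_t(x)=\mathbb 1[s(q)\ge t]$ for all $t\notin\{s(q),s(q)+1\}$. Put $\Delta_t=\mathbb E[u_t(x)\mid z,q]-\mathbb 1[s(q)\ge t]$. Suppose that, for a small constant $c$,*

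$$\delta\Big(T+\Big\|\sum_tu_t\Big\|_\alpha+\max_t\|u_t\|_\infty\Big)\le c,\qquad n\delta^2\sum_t\mathbb E\Delta_t^2\le c.$$

*Then the worst-case expected regret is $\gtrsim\delta T$. If $x$ is observed, the same holds with $z$ replaced by $x$.*

*Proof of Lemma 5.* Let $\lambda$ be the logistic density, so that $|(\log\lambda)'|\le1$. In instance 0, $\tau_q=-\delta s(q)/2$ and $\xi\sim\lambda$ independently of $x$. In instance 1, $\tau_q=\delta s(q)/2$ and the density of $\xi$ given $x$ is

$$\lambda(\xi)+\sum_tu_t(x)\big[\lambda(\xi+t\delta)-\lambda(\xi+(t-1)\delta)\big].$$

For any level $q$ used at $x$, the sum telescopes, and this density equals

$$\lambda(\xi+s(q)\delta)\Big(1+\sum_{t\in\{s(q),s(q)+1\}\cap[T]}\big(u_t(x)-\mathbb 1[s(q)\ge t]\big)\,a_{t,q}(\xi)\Big),\qquad|a_{t,q}|\lesssim\delta.$$

It is therefore positive and sub-exponential. Its mean is $g=-\delta\sum_tu_t$, so Assumption 1 holds.

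The law of $(z,q)$ is the same in both instances. Compare the conditional densities of $y+\delta s(q)/2$ given $(z,q)$. The $\chi^2$ divergence per record is $\lesssim\delta^2\sum_t\mathbb E\Delta_t^2$, so the two sample laws are within $1/2$ in total variation. The regrets of any rule in the two instances sum to $\delta T/2$. Le Cam's two-point argument finishes the proof. $\square$

The second lemma smooths a step so that the proxies cannot detect the change on either side of it.

**Lemma 6** *Consider an exponential-family model with density $f(z\mid x)$. Let $\ell\ge2$, $r\le cb^{-1/2}$ and $[t-r,t+r]\subset[0,1]$. There is a function $u$ of $x^{(1)}$, equal to $\mathbb 1[x^{(1)}>t]$ outside $[t-r,t+r]$, whose $j$th derivative is at most $\ell^Cr^{-j}$ in absolute value for $j\le k+1$. For either side $E$ of the hyperplane $x^{(1)}=t$, it satisfies*

$$\int\Big|\int_E\big(u-\mathbb 1[x^{(1)}>t]\big)f(z\mid x)\,dx\Big|\,dz\le\ell^C2^{-\ell}.$$

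*Proof of Lemma 6.* On $[0,1]$, let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ near $1$. Let $w(a)=(a(1-a))^{k+2}$. Let $P$ be the polynomial of degree less than $\ell$ such that $\int wPp=\int\chi p$ for all polynomials $p$ of degree less than $\ell$.

Markov's inequality gives $\|p'\|_\infty\le2\ell^2\|p\|_\infty$. So $|p|\ge\|p\|_\infty/2$ on an interval of length $1/(4\ell^2)$, and $\|p\|_\infty\le\ell^C\|p\|_{L^2(w)}$. Taking $p=P$ bounds $P$ by a power of $\ell$. Markov's inequality does the same for its first $k+1$ derivatives.

Let $U=\chi-wP$, extended by zero beyond $1$. It is orthogonal on $[0,1]$ to all polynomials of degree less than $\ell$. Also $U(0)=1$, and its first $k+1$ derivatives vanish at $0$ and $1$. Define

$$u=\begin{cases}\tfrac12U\big((t-x^{(1)})/r\big),&x^{(1)}\le t,\\[2pt]1-\tfrac12U\big((x^{(1)}-t)/r\big),&x^{(1)}>t.\end{cases}$$

This gives the derivative bounds.

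Now fix the other coordinates and let $x^{(1)}=t+\zeta$ be complex. The imaginary part changes the real part of each log-partition function by $\mathcal O(|\operatorname{Im}\zeta|^2)$. Hence $\int|f|\,dz\le e^{Cb|\operatorname{Im}\zeta|^2}\lesssim1$ on the disc $|\zeta|\le2r$. By Cauchy's estimates, on $|\zeta|\le r$ the density is within $\mathcal O(2^{-\ell})$ in $L^1(dz)$ of a polynomial in $\zeta$ of degree less than $\ell$. That polynomial integrates to zero against $U$. $\square$

From now on, $\ell=\lceil C'\log n\rceil$ with $C'$ large.

*Proof of Theorem 3.* (i) Choose $h$ with $h^\alpha=\min\{1,\rho_n(e)\}/2$. The definition of $\rho_n(e)$ gives $nh^{2\alpha}\mathrm{NS}(h)\le1$. Let $A$ attain $\mathrm{NS}(h)$, and take $T=1$ and $s=\mathbb 1_A$.

Let $u_1$ be the average of $e_A$ against a smooth nonnegative kernel of radius $h$, positive at the origin and normalized on the cube. Then $0\le u_1\le1$, $\|u_1\|_\alpha\lesssim h^{-\alpha}$, and

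$$\mathbb E\,(u_1(x)-s(q))^2\le\mathbb E\,[e_A(1-u_1)+(1-e_A)u_1]\lesssim\mathrm{NS}(h).$$

Apply Lemma 5 with $\delta=ch^\alpha$.

(ii) Take $s(q)=q-1$ and $r=c\min\{1/K,b^{-1/2}\}$. Let $u_t$ be the function of Lemma 6 at the threshold $t/K$. The transition zones are disjoint, so $\|\sum_tu_t\|_\alpha\lesssim K+\ell^Cr^{-\alpha}$. Moreover,

$$\mathbb E\Delta_t^2\le(1+\|u_t\|_\infty)\,\mathbb E|\Delta_t|\lesssim n^{-3}.$$

Apply Lemma 5 with $\delta=cr^\alpha\ell^{-C}$. $\square$

*Proof of Corollary 1.* Under either condition, the last term in Theorem 2 is dominated up to logarithms. The ladder in Theorem 3(ii) has $\mathrm{NS}(h)\lesssim h$, so both lower bounds of Theorem 3 apply to it and give the stated rate. $\square$

*Proof of the lower bounds in Theorem 4.* (i) Use the uniform ladder. Theorem 3(ii) gives the term $K^{1-\alpha}$ when $K\le n$. For larger $K$, the other term dominates.

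For that term, let $t_q$ be the midpoint of step $q$ and let $\delta\le1$. Compare

$$\tau_q=\delta t_q/2,\quad\xi\sim\mathcal N(0,1)\qquad\text{with}\qquad\tau_q=-\delta t_q/2,\quad\xi\sim\mathcal N(\delta x,1).$$

Given $q$, the variable $w=x-t_q$ is uniform on $[-\frac1{2K},\frac1{2K}]$. Given $w$, the pair $(z-t_q,\ y-\delta t_q/2)$ is Gaussian with identity covariance. Its mean is $(w,0)$ in the first instance and $(w,\delta w)$ in the second.

The first mixture density is at least $e^{-1/8}$ times the standard Gaussian density. With $w'$ an independent copy of $w$, this gives

$$\chi^2\lesssim\mathbb E\big[e^{ww'}(e^{\delta^2ww'}-1)\big]\lesssim\delta^2K^{-4},$$

because $\mathbb E\,ww'=0$. The two regrets of any rule sum to $\delta(t_K-t_1)/2\ge\delta/4$. Take $\delta=c\min\{1,K^2/\sqrt n\}$.

(ii) Let $x$ be uniform and put $\varsigma(x)=\operatorname{sign}\sin((\ell+1)\arccos(2x-1))$. This classical function is orthogonal to polynomials of degree less than $\ell$. Indeed, substituting $2x-1=\cos\vartheta$ pairs a sine polynomial of degree at most $\ell$ with a square wave whose frequencies are multiples of $\ell+1$. The Gaussian density is entire in $x$, so Cauchy's estimates give

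$$\int\Big|\int\varsigma(x)f(z\mid x)\,dx\Big|\,dz\lesssim2^{-\ell}. \tag{5}$$

Divide the levels into two nonempty sets, labeled $s=0$ and $s=1$. Let $\mathbb P(s=1\mid x)=\frac12+\frac{\varsigma(x)}4$, with the level uniform within each set. Then $e_q\ge1/(4K)$.

The jumps of $\varsigma$ are $\gtrsim\ell^{-2}$ from each other and from the endpoints. Smooth each of them by Lemma 6 with $r=c\ell^{-2}$ to obtain $\tilde\varsigma$. Take $T=1$ and $u_1=\frac12+\tilde\varsigma$, so that $\|u_1\|_\alpha\le\ell^C$.

The logging policy is constant on each side of every jump. By Lemma 6, replacing $\tilde\varsigma$ with $\varsigma$ therefore changes $\mathbb E|\Delta_1|$ by at most $\ell^C2^{-\ell}$. After this replacement, the functions integrated against $f(z\mid x)$ for $s=1$ and $s=0$ are

$$\big(\tfrac12+\tfrac\varsigma4\big)\big(\varsigma-\tfrac12\big)=\tfrac38\varsigma,\qquad\big(\tfrac12-\tfrac\varsigma4\big)\big(\varsigma+\tfrac12\big)=\tfrac38\varsigma.$$

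By (5), $\mathbb E\Delta_1^2\lesssim n^{-3}$. Lemma 5 with $\delta=c\ell^{-C}$ completes the proof. $\square$
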